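# When Does a Density-on-scalar Single-index Quantile Regression Model Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single-index quantile regression for density responses models a pointwise quantile of the log quantile density (LQD) curve as $g(x^\top\beta(s))$, where $\beta(s)$ is a unit vector with positive first entry. We ask whether any random density on $[0,1]$ obeys such a model. First, a smooth, strictly ordered family of curves is the family of pointwise quantiles of a random LQD curve if and only if it satisfies one integral equation. Second, suppose that $g$ and $\beta$ are continuous, the covariates range over an open convex set, and the marginal error laws do not depend on the covariates. Then $g$ is constant unless the indices at two positions $s$ have disjoint ranges. In particular, centered covariates can have no effect. A parallel result holds when one coefficient function serves all quantile levels. Third, this obstruction is exact with three or more covariates: a model with a covariate effect exists on a neighborhood of a compact convex set if and only if two admissible directions project the set onto disjoint intervals. The main tool is a local uniqueness theorem for mixtures of ridge functions.

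*Keywords:* Density function; Joint mixability; Quantile regression; Ridge function; Single-index.

## 1 Introduction

Images of tumors are difficult to register across patients, so it is attractive to summarize each image by the density of its pixel intensities. Petersen & Müller (2016) introduced the log quantile density (LQD) transformation to make such densities accessible to functional data analysis, and Han et al. (2020) used it for additive regression. Zhou et al. (2022) combined it with the single-index varying coefficient model of Luo et al. (2016). Their model specifies a pointwise quantile of the LQD curve as $g(x^\top\beta(s))$, and they fit it at several quantile levels.

An LQD curve is not arbitrary, however. For a density on $[0,1]$, its exponential integrates to one. Petersen & Müller (2016) allow for this by including a normalizing constant in the inverse transformation, which turns every fitted curve into a density. This leaves open a prior question: can the postulated quantiles be those of a random density at all? The question is delicate in the single-index model, because one link function must satisfy the constraint for a $p$-dimensional family of covariate values.

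Two lines of work bear on this question. The first is joint mixability, which asks when finitely many distributions can be coupled to have a constant sum. Answers are known for special classes, such as monotone densities and elliptical laws (Wang & Wang 2016), or many copies of one density bounded below on an interval (Puccetti et al. 2013); see Wang (2015) for a review. Our problem involves a continuum of different, possibly unbounded marginals, and it requires continuous paths. General constructions of processes with given marginals, such as that of Boubel & Juillet (2022), impose no constraint on the integral of a path.

The second line concerns uniqueness in integral geometry. A finite sum of continuous ridge functions with nonparallel directions can vanish only if their profiles are polynomials (Pinkus 2015). The proof removes one direction at a time, so it does not apply to a curve of directions. Local Pompeiu theorems (Berenstein & Gay 1986) and support theorems (Boman & Quinto 1987, Agranovsky & Kuchment 2009) are closer in spirit, but they concern spherical means or Radon transforms with analytic weights. Here the directions follow an arbitrary continuous curve, and their distribution may be singular.

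This paper gives existence criteria for the model. We first characterize the pointwise quantiles of a random density by an explicit construction. We then prove a local uniqueness theorem for mixtures of ridge functions, with no smoothness assumption on the profile or the mixing measure. For two natural versions of the model, it excludes an effect on the conditional Wasserstein mean whenever the index ranges overlap. Finally, for $p\ge3$, we show that this is the only obstruction that a compact convex covariate region presents. To our knowledge, none of these results has appeared before.

## 2 Methods

### 2.1 Models and their mass equation

Let $\mathcal F$ be the set of continuous, strictly positive densities on $[0,1]$. For $f\in\mathcal F$ with quantile function $Q$, the LQD curve is $\Psi(f)=-\log f(Q)=\log Q'$. The map $\Psi$ is a bijection from $\mathcal F$ onto the continuous functions $y$ satisfying
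$$\int_0^1e^{y(s)}\,ds=1.\tag{1}$$
The model of Zhou et al. (2022) is
$$\Psi(f)(s)=g(x^\top\beta(s))+\eta(s),\qquad \mathbb P\{\eta(s)<0\mid x\}=\tau,\qquad s\in[0,1].\tag{2}$$
Here $f$ may be a true density or an estimate lying in $\mathcal F$. Their identifiability constraint places $\beta(s)$ in the set of admissible directions
$$\mathbb S_+=\{b\in\mathbb R^p:\|b\|=1,\ e_1^\top b>0\},$$
where $e_1$ is the first coordinate vector. We say that a model *exists on* $\mathcal X$ if, for every $x\in\mathcal X$, some law on $\mathcal F$ has the stated conditional properties.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^p$ is nonempty, open and convex, and $\beta:[0,1]\to\mathbb S_+$ is continuous.

Write $\mathcal Z(b)=\{x^\top b:x\in\mathcal X\}$ and $\mathcal Z=\bigcup_s\mathcal Z(\beta(s))$. These sets are open intervals. We say that the index ranges *overlap* if
$$\mathcal Z(\beta(s))\cap\mathcal Z(\beta(s'))\ne\emptyset\quad\text{for all }s,s'\in[0,1].\tag{3}$$

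Besides (2) at finitely many levels, we study two versions of the model, both under Assumption 1.

- **Model L (location).** The first equation in (2) holds with $g$ continuous, and for each $s$ the conditional law of $\eta(s)$ does not depend on $x$. This includes errors independent of the covariates. Put $H=e^g$ and $w(s)=\mathbb Ee^{\eta(s)}$.
- **Model A (all levels).** For every $\tau\in(0,1)$, model (2) holds with a link $g_\tau$ and the same $\beta$. The function $H(z)=\int_0^1e^{g_\tau(z)}d\tau$ is finite and continuous. Put $w\equiv1$.

In either model, $\mathbb E\{e^{\Psi(f)(s)}\mid x\}=w(s)H(x^\top\beta(s))$. Hence (1) gives the mass equation
$$\int_0^1H(x^\top\beta(s))\,w(s)\,ds=1,\qquad x\in\mathcal X.\tag{4}$$
The conditional Wasserstein mean of $f$ has quantile function
$$\mathbb E\{Q(s)\mid x\}=\int_0^s w(v)H(x^\top\beta(v))\,dv.$$
It depends on $x$ exactly when $H$ is nonconstant on $\mathcal Z$. In that case we say that the model has a *covariate effect*.

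### 2.2 Construction procedure

Call a family of curves $\{y_\tau\}_{0<\tau<1}$ *regular* if $y_\tau(s)$ and its first two $\tau$-derivatives are jointly continuous on $(0,1)\times[0,1]$, and $\partial_\tau y_\tau(s)>0$. Put
$$G(s,u)=e^{y_u(s)},\qquad\theta(u)=\int_0^1G(s,u)\,ds,$$
and let dots denote $u$-derivatives. When $\int_0^1\theta=1$, we construct a random density in three steps. The second step borrows the wrap-around device of systematic sampling (Madow 1949).

In step (i), we restrict the ranks to a random compact interval. The function $M(u)=\int_0^u(\theta-1)$ is strictly convex and vanishes at $0$ and $1$. Define
$$J_k=\{M\le2^{-k}\min M\},\qquad r_k=(1-2^{-k})\mathbb I_{J_k}-(1-2^{1-k})\mathbb I_{J_{k-1}}.$$
Draw $k\ge1$ with probability $\int r_k$. Write $J_k=[u_-,u_+]$, and let $R$ be the distribution function with density $r_k/\int r_k$. This density is at least $c=2^{-k}$ on $J_k$.

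In step (ii), we give each rank its own clock. Divide $[0,1]$ into equal intervals $S_1,\dots,S_N$. Take $N$ large enough that, for every $u\in J_k$, the function $\ddot G(\cdot,u)/\dot G(\cdot,u)$ oscillates by at most $c/4$ on each $S_j$. Set
$$C(s,u)=j-1+\frac{\int_{(j-1)/N}^s\dot G(v,u)\,dv}{\int_{S_j}\dot G(v,u)\,dv},\qquad s\in S_j.$$

In step (iii), we draw an independent $\omega$ uniformly from $[0,1]$. Let $U_s\in J_k$ solve
$$R(U_s)/2=\operatorname{dist}\{\omega-C(s,U_s),\mathbb Z\},\tag{5}$$
and take $\Psi(f)(s)=y_{U_s}(s)$.

## 3 Theoretical properties

All proofs are given in the Supplementary Material below. The first theorem shows that the evident condition on the mean is the only restriction on regular quantile curves.

**Theorem 1.** *Let $\{y_\tau\}$ be regular. There is a random $f\in\mathcal F$ with $\mathbb P\{\Psi(f)(s)<y_\tau(s)\}=\tau$ for all $\tau$ and $s$ if and only if*
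$$\int_0^1\!\!\int_0^1e^{y_\tau(s)}\,ds\,d\tau=1.\tag{6}$$
*In that case the procedure of Section 2.2 produces one.*

**Corollary 1.** *Let $0<\tau_1<\dots<\tau_K<\tau_{K+1}=1$, and let $y_1<\dots<y_K$ be continuous curves. There is a random $f\in\mathcal F$ with $\mathbb P\{\Psi(f)(s)<y_k(s)\}=\tau_k$ for all $k$ and $s$ if and only if*
$$\sum_{k=1}^K(\tau_{k+1}-\tau_k)\int_0^1e^{y_k(s)}\,ds<1.\tag{7}$$

Thus, for continuous $g$ and $\beta$ and otherwise unrestricted errors, (2) exists at one level exactly when $\int_0^1e^{g(x^\top\beta(s))}ds<1/(1-\tau)$ for all $x$. Models L and A must instead satisfy the equation (4), which the next theorem addresses.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^p$ be nonempty, open and convex. Let $\mu$ be a probability measure whose support $\Gamma$ is a compact connected subset of $\mathbb S_+$. Suppose that $h$ is real and continuous on $\mathcal Z=\bigcup_{b\in\Gamma}\mathcal Z(b)$, and that*
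$$\int h(x^\top b)\,d\mu(b)=0\quad\text{for all }x\in\mathcal X.\tag{8}$$
*Then $h\equiv0$ under either of the following conditions:*

*(i) $\mathcal Z(b)\cap\mathcal Z(b')\neq\emptyset$ for all $b,b'\in\Gamma$;*

*(ii) $h$ is real-analytic on $\mathcal Z$.*

**Corollary 2.** *Suppose that Model L or Model A exists, and that either (3) holds or $H$ is real-analytic on $\mathcal Z$.*

*(i) In Model L, $g$ is constant on $\mathcal Z$.*

*(ii) In Model A, $H\equiv1$, and the conditional Wasserstein mean is the uniform distribution for every $x$.*

*Conversely, under Assumption 1, Model A exists whenever $H\equiv1$ and the family $g_\tau(x^\top\beta(\cdot))$ is regular for each $x$.*

The last theorem determines the covariate regions on which an effect is possible.

**Theorem 3.** *Let $p\ge3$, and let $\mathcal K\subset\mathbb R^p$ be nonempty, compact and convex. For either Model L or Model A, a model with a covariate effect exists on some open convex $\mathcal X\supset\mathcal K$ if and only if*
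$$\max_{x\in\mathcal K}x^\top b_-<\min_{x\in\mathcal K}x^\top b_+\quad\text{for some }b_-,b_+\in\mathbb S_+.\tag{9}$$

*More precisely, let $J$ be a nondegenerate compact interval lying strictly between the two sides of (9). There are such an $\mathcal X$ and a $C^\infty$ curve $\beta$ for which Model L exists with every continuous link satisfying*
$$g=0\text{ outside }J,\qquad\int_J(e^{g(z)}-1)\,dz=0.\tag{10}$$
*The errors can be chosen in either of two ways:*

*(a) as a nondegenerate process independent of $x$;*

*(b) with $\eta(s)\mid x\sim N(-\sigma^2/2,\sigma^2)$ for every $s$, for any given $\sigma>0$, in which case Model A holds as well.*

Nonconstant $C^\infty$ links can satisfy (10). Hence analyticity in Theorem 2(ii) cannot be weakened to infinite differentiability.

## 4 Examples

**Centered and shifted covariates.** If $0\in\mathcal X$, then (3) holds for every $\beta$, so neither model has a covariate effect. Now let $p\ge3$, and let $\mathcal K$ be the closed ball with center $m=(m_1,m_\perp)$ and radius $r$. The supremum of $m^\top(b_+-b_-)$ over $b_\pm\in\mathbb S_+$ is $\|m\|+\|m_\perp\|$. By Theorem 3, an effect is possible near this ball if and only if
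$$2r<\|m\|+\|m_\perp\|.$$

**The unit cube.** For $\mathcal X=(0,1)^p$, the range $\mathcal Z(b)$ contains $(0,e_1^\top b)$, so (3) again holds for every $\beta$. The simulations of Zhou et al. (2022) use covariates in the unit square and divide each quantile function by a normalizing constant. This adds a covariate-dependent term to the LQD curve. By Corollary 2, no nonconstant continuous link, continuous $\beta$ and independent error process would make this normalization unnecessary.

**Normal marginals.** Assume (3), and consider
$$\Psi(f)(s)\mid x\sim N\{g(z),\sigma^2(z)\},\qquad z=x^\top\beta(s),$$
with $g$ and $\sigma>0$ continuous. This is Model A with $H=\exp(g+\sigma^2/2)$. It therefore exists if and only if
$$\sigma^2(z)=-2g(z)\quad\text{for all }z\in\mathcal Z.$$
The link determines the error variance completely.

**Level-dependent directions.** The common $\beta$ in Model A is essential. Let $p\geq2$ and let $\mathcal X$ be the open unit ball. Take a smooth 1-periodic curve $\gamma$ in $\mathbb S_+$ with nonzero first Fourier coefficient, and put
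$$\beta_\tau(s)=\gamma(s+\tau),\qquad e^{g_\tau(z)}=\tfrac12+\tau+\varepsilon z\cos2\pi\tau.$$
For small $\varepsilon>0$, the quantile curves are regular and satisfy (6) for every $x$. The model thus exists, and its conditional Wasserstein mean depends on $x$.

## 5 Discussion

At finitely many levels, the model is compatible with density responses under the inequality (7), which can be checked from fitted curves. With overlapping index ranges, however, a nonconstant link forces the marginal error laws to depend on the covariates. Analyses that treat the errors as independent of the covariates should then be regarded as approximations.

Theorem 2 also applies to other transformations. The centered log-ratio of a density integrates to zero. If it is integrable and has conditional mean $g(x^\top\beta(s))$ with $g$ continuous, then Assumption 1 and (3) force $g\equiv0$, whatever the errors.

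The results have limits. They concern densities on a common interval, and Theorem 2 does not cover discrete covariates or an intercept inside the index. For $p=2$, condition (9) remains necessary, but we do not know whether it is sufficient. Finally, Theorem 3 characterizes the regions that admit an effect; it does not list every pair $(g,\beta)$ that produces one.

## SUPPLEMENTARY MATERIAL

### S1 Proof of Theorem 1

If $f$ has the stated quantiles, then $\mathbb Ee^{\Psi(f)(s)}=\int_0^1e^{y_\tau(s)}d\tau$. Equation (1) and Tonelli's theorem give (6).

Conversely, assume (6). The intervals $J_k$ increase to $(0,1)$ and satisfy $\int_{J_k}(\theta-1)=0$. Hence $\sum_kr_k=1$ on $(0,1)$, and each $R$ in step (i) satisfies $\int\theta\,dR=1$. Fix $k$. A suitable $N$ exists by uniform continuity.

For $s$ in the interior of $S_j$, write $C(s,u)-(j-1)=A/B$ as in step (ii). Then
$$\dot C=\frac AB\Big(\frac{\dot A}A-\frac{\dot B}B\Big).$$
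Both logarithmic derivatives are weighted averages of $\ddot G/\dot G$ over $S_j$. Thus $|\dot C|\le c/4$, and this also holds at the endpoints of $S_j$, where $C$ is constant in $u$.

It follows that $R(u)/2-\operatorname{dist}\{\omega-C(s,u),\mathbb Z\}$ is strictly increasing in $u$. It is jointly continuous, nonpositive at $u_-$ and nonnegative at $u_+$. So (5) has a unique solution, which is continuous in $s$, and
$$U_s>u\iff\operatorname{dist}\{\omega-C(s,u),\mathbb Z\}>R(u)/2.\tag{11}$$

For fixed $s$, (11) shows that $U_s$ has distribution function $R$. For fixed $\omega$ and $u$, substitute $v=C(s,u)$ on each $S_j$. Since $v$ traverses a unit interval, (11) gives
$$\int_0^1\mathbb I(U_s>u)\dot G(s,u)\,ds=\{1-R(u)\}\dot\theta(u).$$
Therefore, for every $\omega$,
$$\int_0^1G(s,U_s)\,ds=\theta(u_-)+\int_{u_-}^{u_+}(1-R)\dot\theta\,du=\int\theta\,dR=1.$$
Thus $y_{U_s}(s)$ is the LQD curve of a member of $\mathcal F$. After mixing over $k$, each $U_s$ is uniform on $(0,1)$, which gives the required quantiles. ∎

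### S2 Proof of Corollary 1

The quantile conditions imply
$$\mathbb Ee^{\Psi(f)(s)}>\sum_k(\tau_{k+1}-\tau_k)e^{y_k(s)}.$$
The inequality is strict because the event $\Psi(f)(s)<y_1(s)$ also contributes. Integration gives (7).

Conversely, assume (7), and set $\tau_0=0$ and $e^{y_0}=0$. For small $\varepsilon>0$, the functions
$$\Delta_k=e^{y_k}-e^{y_{k-1}}-\varepsilon(\tau_k-\tau_{k-1})$$
are positive. Let $\varphi_k$ be smooth and nondecreasing, equal to $0$ on $[0,\tau_k-\varepsilon]$ and to $1$ on $[\tau_k,1]$. For $A\ge0$, put
$$G(s,u)=\varepsilon u+\sum_{k=1}^K\varphi_k(u)\Delta_k(s)+A(u-\tau_K)_+^3.$$
For small $\varepsilon$, the family $\log G$ is regular and $G(s,\tau_k)=e^{y_k(s)}$. When $A=0$, the integral $\iint G$ tends to the left side of (7) as $\varepsilon\to0$. We can therefore choose $\varepsilon$, and then $A$, so that $\iint G=1$. Theorem 1 applies. ∎

### S3 Proof of Theorem 2

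We show that (i) implies (ii), and that (ii) implies $h\equiv0$. The hypotheses are unchanged by the *reflection* that replaces $\mathcal X$ by $-\mathcal X$ and $h(z)$ by $h(-z)$. We use two classical results.

**(F)** A real, continuous, compactly supported function $h$ is analytic near $z_*$ if
$$T(z,\lambda)=\int h(v)e^{-\lambda\{i(v-z)+(v-z)^2\}}dv=O(e^{-c\lambda})\quad\text{as }\lambda\to\infty$$
for some $c>0$, uniformly for $z$ near $z_*$. This is the Bros–Iagolnitzer criterion (Sjöstrand 1982; Berhanu et al. 2008, Section V.2). Negative frequencies follow by complex conjugation.

**(T)** Let $\nu$ be a probability measure whose support has convex hull $[v_-,v_+]$. Then $\int e^{\zeta v}d\nu(v)$ has $(v_+-v_-)R/\pi+o(R)$ zeros in $|\zeta|\le R$, counted with multiplicity. This is the Titchmarsh–Cartwright theorem (Levin 1996, Lecture 17).

For Lemmas 1 and 2, fix $x\in\mathcal X$ and $0<\varepsilon\le1/2$ such that the closed ball $\bar B(x,3\varepsilon)$ lies in $\mathcal X$. The compact set $\{x^\top b+a:b\in\Gamma,\ |a|\le3\varepsilon\}$ lies in $\mathcal Z$. Multiplying $h$ by a cutoff equal to one on this set, we may take $h$ continuous and compactly supported on $\mathbb R$, with (8) valid on the ball.

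Let $\tilde\mu$ be the sum of $\mu$ and its image under $b\mapsto-b$. The sets $\Gamma$ and $-\Gamma$ are disjoint, so we can define
$$F_a(b)=h(x^\top b+a),\qquad F_a(-b)=h(x^\top b-a),\qquad b\in\Gamma.$$

**Lemma 1.** *If $P$ is a polynomial on $\mathbb R^p$ of degree at most $k$, then $\int F_aP\,d\tilde\mu$ is a polynomial in $a\in[-\varepsilon,\varepsilon]$ of degree at most $k$.*

*Proof.* Convolve (8) with a radial mollifier of radius less than $\varepsilon$. Since $\|b\|=1$, this replaces $h$ by one smooth function, the same for all $b$, and preserves (8) on $B(x,2\varepsilon)$. These smooth functions converge uniformly to $h$, so it suffices to treat smooth $h$.

As a superposition of plane waves (John 1955),
$$V(x',a)=\int\{h(x'^\top b+a)+h(x'^\top b-a)\}\,d\mu(b)$$
solves $\partial_a^2V=\Delta_{x'}V$. Its Cauchy data at $a=0$ vanish on $B(x,2\varepsilon)$. By finite speed of propagation, $V=0$ when $\|x'-x\|+|a|<2\varepsilon$. For a monomial $P$ of degree $j$, it follows that
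$$\partial_a^j\int F_aP\,d\tilde\mu=P(\nabla_{x'})V(x,a)=0,\qquad|a|\le\varepsilon.$$
Linearity completes the proof. ∎

The next lemma is modeled on Kashiwara's watermelon theorem (see Sjöstrand 1982). We give a direct proof, valid for any $\mu$.

**Lemma 2.** *Suppose that $b_*\in\Gamma$ and $C_0>0$ satisfy*
$$x^\top(b-b_*)\le C_0\|b-b_*\|^2\quad\text{for all }b\in\Gamma.\tag{12}$$
*Then $h$ is analytic near $z_*=x^\top b_*$.*

*Proof.* The affine functions
$$d_1(b)=2C_0(1-b_*^\top b),\qquad d_2(b)=d_1(b)-(x^\top b-z_*)$$
are nonnegative on $\Gamma$ and vanish at $b_*$. For $\lambda\ge1$ and real $|t|\le\varepsilon/2$, define on $\Gamma$
$$\Theta_a=\exp\{-\lambda(iv+v^2+d_1+d_2)\},\qquad v=d_1-d_2+a-t,$$
and set $\Theta_a=0$ on $-\Gamma$. A translation in $a$ gives
$$\int_{\mathbb R}\!\int F_a\Theta_a\,d\tilde\mu\,da=T(z_*+t,\lambda)\int e^{-\lambda(d_1+d_2)}d\mu.\tag{13}$$
The last integral is at least $e^{-o(\lambda)}$, because $b_*$ lies in the support of $\mu$. By (F), it suffices to show that the left side of (13) is *negligible*, meaning $O(e^{-c\lambda})$ for some $c>0$, uniformly in $t$.

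We will use the following identity, which also holds for complex $a,d_1,d_2$:
$$\lambda^{-1}\log|\Theta_a|=\operatorname{Im}v+(\operatorname{Im}v)^2-(\operatorname{Re}v)^2-\operatorname{Re}(d_1+d_2).\tag{14}$$

*Step 1: approximation by polynomials of low degree.* Let $0<\delta<1$ and $n=\lceil\delta\lambda\rceil$. The constants $C,C_1,C_2,C_3$ below do not depend on $\delta,\lambda,a$ or $t$.

Choose $D>\max_\Gamma(d_1+d_2)$. Treat $d_1,d_2$ as free variables, and substitute $d_j=D\sin^2(\phi_j/2)$. For $|\operatorname{Im}\phi_j|\le r\le1$, write $\sqrt D\sin(\phi_j/2)=\xi_j+i\zeta_j$, so that $|\xi_j|\le C$ and $|\zeta_j|\le Cr$. For real $a$, we have $|\operatorname{Im}v|\le2\sum_j|\xi_j\zeta_j|$. Hence (14) gives
$$\lambda^{-1}\log|\Theta_a|\le\sum_{j=1}^2\big(C|\xi_j\zeta_j|-\xi_j^2+\zeta_j^2\big)\le C_1r^2,$$
where we take $C_1\ge1$.

The function $\Theta_a$ is entire, even and $2\pi$-periodic in each $\phi_j$. Its double cosine coefficients therefore satisfy
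$$|c_{jl}|\le4\exp\{C_1\lambda r^2-r(j+l)\}.$$
With $r=\delta/(2C_1)$, this is at most $4e^{-r(j+l)/2}$ for $j+l>n$. Truncating the series at $j+l\le n$ thus causes a negligible error on $\Gamma$.

The truncated series is a polynomial of degree at most $n$ in the variables $\cos\phi_j=1-2d_j(b)/D$, and hence in $b$. Taking $r=0$ shows that $|c_{jl}|\le4$. By the growth of Chebyshev polynomials, the truncated series is bounded by $e^{C_2n}$ on the whole unit sphere.

Next let $\kappa=\min_\Gamma e_1^\top b>0$. Choose an integer $C_3\ge2(C_2+1)/\kappa^2$, and put $m=C_3n$. Multiply the truncated series by the polynomial
$$\chi(b)=\mathbb P\big[\operatorname{Bin}\{m,(1+e_1^\top b)/2\}>m/2\big].$$
By Hoeffding's inequality, $\chi$ is within $e^{-m\kappa^2/2}$ of $1$ on $\Gamma$ and of $0$ on $-\Gamma$. We obtain a polynomial $P_a$ of degree at most $k=(C_3+1)n$ such that $\Theta_a-P_a$ is negligible, uniformly on $\Gamma\cup(-\Gamma)$ and in real $a$.

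*Step 2: projection.* Let $\Pi$ be the orthogonal projection in $L^2(\tilde\mu)$ onto the polynomials of degree at most $k$. Then
$$\int(F_a-\Pi F_a)\Theta_a\,d\tilde\mu=\int(F_a-\Pi F_a)(\Theta_a-P_a)\,d\tilde\mu$$
is negligible, uniformly in $a$. By Lemma 1, $\Pi F_a$ agrees on $[-\varepsilon,\varepsilon]$ with an $L^2(\tilde\mu)$-valued polynomial $Y(a)$ of degree at most $k$. Its norm on that interval is at most $\sqrt2\|h\|_\infty$. Bernstein's growth inequality, applied to each linear functional of $Y$, gives
$$\|Y(a)\|\le C(2+\sqrt5)^k\le C5^k\quad\text{for complex }|a|\le2\varepsilon.$$

*Step 3: change of contour.* In $\int_{-\varepsilon}^{\varepsilon}\int Y(a)\Theta_a\,d\tilde\mu\,da$, replace the segment by the path through $-\varepsilon$, $-\varepsilon-i\varepsilon$, $\varepsilon-i\varepsilon$ and $\varepsilon$. On the horizontal side, (14) gives $|\Theta_a|\le e^{-\lambda\varepsilon/2}$. Whenever $|\operatorname{Re}a|\ge\varepsilon$, either $d_1+d_2\ge\varepsilon/4$ or $|\operatorname{Re}v|\ge\varepsilon/4$. Hence
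$$|\Theta_a|\le e^{-\lambda\varepsilon^2/16}$$
on the whole path, and also for real $|a|\ge\varepsilon$.

Choose $\delta$ so that $(C_3+1)\delta\log5<\varepsilon^2/16$. Then the part of (13) with $|a|\le\varepsilon$ is negligible. The remaining part is negligible too, since there $|\Theta_a|\le e^{-\lambda\varepsilon^2/32}e^{-\lambda v^2/2}$. ∎

We now return to the original function $h$ and let $x$ vary.

**Lemma 3.** *Under condition (i), $h$ is analytic on $\mathcal Z$.*

*Proof.* Fix $z_*\in\mathcal Z$. Writing $u_\pm=\max(\pm u,0)$, define the $C^2$ functions
$$A_\pm(b)=\int_{\mathcal X}(x^\top b-z_*)_\pm^3\,e^{-\|x\|^2}dx.$$
If $A_-(b)=0$, then $\mathcal Z(b)\subset(z_*,\infty)$. If $A_+(b')=0$, then $\mathcal Z(b')\subset(-\infty,z_*)$. By (i), one of the two functions has no zero on $\Gamma$. After reflection, we may assume that $A_->0$ on $\Gamma$.

Let $b_*$ maximize $A_+/A_-$ over $\Gamma$, with maximum $\rho$. Since $z_*\in\mathcal Z$, we have $\rho>0$. Let $x_*$ be the mean of the probability density on $\mathcal X$ proportional to
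$$\{(x^\top b_*-z_*)_+^2+\rho\,(x^\top b_*-z_*)_-^2\}\,e^{-\|x\|^2}.$$
Then $x_*\in\mathcal X$, because $\mathcal X$ is open and convex. The equation $A_+(b_*)=\rho A_-(b_*)$ says precisely that $x_*^\top b_*=z_*$.

The function $A_+-\rho A_-$ is nonpositive on $\Gamma$ and vanishes at $b_*$. Its gradient at $b_*$ is a positive multiple of $x_*$. Taylor's theorem gives (12) with $x=x_*$, so Lemma 2 applies. ∎

The function $W_x^0$ in the next proof is the interpolating function of Leont'ev (1976).

**Lemma 4.** *If $h$ is analytic on $\mathcal Z$, then $h\equiv0$.*

*Proof.* Since $\Gamma$ is connected, $\mathcal Z$ is an open interval. Suppose first that $0\in\mathcal Z$. The left side of (8) is analytic on the open convex set $\{x:x^\top b\in\mathcal Z\text{ for all }b\in\Gamma\}$, which contains both $\mathcal X$ and $0$. It therefore vanishes near $0$. Differentiating along $e_1$ gives
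$$h^{(j)}(0)\int(e_1^\top b)^jd\mu=0\quad\text{for all }j\ge0,$$
and so $h\equiv0$.

Otherwise, after reflection, $\mathcal Z\subset(0,\infty)$. Fix $x_0\in\mathcal X$, and put $c=\int\log(x_0^\top b)\,d\mu$ and $\varphi(v)=h(e^{c+v})$. The domain of $\varphi$ is an open interval containing $0$. Let $\nu_x$ be the law of $\log(x^\top b)-c$ under $\mu$. Applying (8) to $e^ax$ and differentiating at $a=0$ gives $\int\varphi^{(j)}d\nu_x=0$ for all $j\ge0$.

Define the entire functions
$$L_x(\zeta)=\int e^{\zeta v}d\nu_x(v),\qquad W_x^j(\zeta)=\int\!\!\int_0^v\varphi^{(j)}(t)e^{\zeta(v-t)}dt\,d\nu_x(v).$$
Integration by parts yields
$$W_x^{j+1}=\zeta W_x^j-\varphi^{(j)}(0)L_x.\tag{15}$$

*Step 1: the ratio $W_x^0/L_x$ does not depend on $x$.* Put $B_j=W_x^jL_{x_0}-W_{x_0}^jL_x$. By (15), $B_j=\zeta^jB_0$. Cauchy's estimates for $\varphi$ give
$$|B_0(i\xi)|\le C^{j+1}j!\,|\xi|^{-j}\quad\text{for all }j\text{ and all real }\xi\neq0.$$
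Taking $j=\lfloor|\xi|/(eC)\rfloor$ shows that $B_0(i\xi)$ decays exponentially. But $B_0(i\xi)$ is the Fourier transform of a compactly supported signed measure. That measure therefore has an analytic density, and so it is zero. Thus $B_0\equiv0$.

*Step 2: the ratio is entire.* It suffices to show that the $L_x$ have no common zero. Suppose that $\int(x^\top b)^\zeta d\mu=0$ throughout $\mathcal X$. By positivity, $\zeta$ is not real. Since
$$\Delta_x(x^\top b)^\zeta=\zeta(\zeta-1)(x^\top b)^{\zeta-2},$$
repeated application of the Laplacian gives $\int e^{(\zeta-2j)v}d\nu_{x_0}=0$ for every $j\ge0$. Polynomials in $e^{-2v}$ are dense in the continuous functions on the support of $\nu_{x_0}$. Hence the measure $e^{\zeta v}d\nu_{x_0}$ is zero, which is impossible.

*Step 3: the ratio vanishes.* Drop the subscript $x_0$, and put $K=W^0/L$. The measure $\nu$ has mean zero, so the convex hull $[v_-,v_+]$ of its support contains $0$. Let $S(\zeta)=\max(v_-\operatorname{Re}\zeta,\,v_+\operatorname{Re}\zeta)$. Then $|L|\le e^S$ and $|W^0|\le Ce^S$, whence
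$$\log^+|K|\le C+S-\log|L|.$$
On $|\zeta|=R$, the average of $S$ is $(v_+-v_-)R/\pi$. By (T) and Jensen's formula, the average of $\log|L|$ differs from this by $o(R)$. So the average of $\log^+|K|$ is $o(R)$, and Poisson's inequality shows that $K$ has exponential type zero.

For real $\zeta\ne0$, Jensen's inequality gives $L(\zeta)\ge1$. Therefore
$$|W^j(\zeta)|\le C_j\int\frac{|e^{\zeta v}-1|}{|\zeta|}\,d\nu\le\frac{2C_jL(\zeta)}{|\zeta|}.\tag{16}$$
In particular, $K\to0$ along the real axis. By the Phragmén–Lindelöf theorem, an entire function of exponential type zero that is bounded on a line is constant. Thus $W^0\equiv0$.

Finally, if $W^j\equiv0$, then (15) gives $W^{j+1}=-\varphi^{(j)}(0)L$. The bound (16) forces $\varphi^{(j)}(0)=0$, and so $W^{j+1}\equiv0$. By induction, all derivatives of $\varphi$ vanish at $0$. Hence $h\equiv0$. ∎

Lemmas 3 and 4 prove Theorem 2.

### S4 Proof of Corollary 2

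The weight $w$ is positive. It is integrable by (4), since $H(x^\top\beta(s))$ is bounded away from zero for fixed $x$. Let $\mu$ be the image of $w(s)ds/\int w$ under $\beta$; its support is $\beta([0,1])$. Theorem 2, applied to $h=H-1/\int w$, gives (i) and (ii).

Conversely, $H\equiv1$ implies (6) for every $x$, so Theorem 1 applies. ∎

### S5 Proof of Theorem 3

If a model has a covariate effect on $\mathcal X\supset\mathcal K$, then two index ranges are disjoint by Corollary 2. This gives (9).

Conversely, assume (9). Choose a bounded open convex $\mathcal X\supset\mathcal K$ such that $J$ lies strictly between $\sup_{\mathcal X}x^\top b_-$ and $\inf_{\mathcal X}x^\top b_+$.

*Step 1: a circle of admissible directions.* Let $b_0$ be one of $b_\pm$ with the smaller first coordinate. Since $p\ge3$, some nonzero $v$ is orthogonal to both $e_1$ and $b_0$. It is not parallel to $b_+-b_-$, because $b_0^\top(b_+-b_-)\ne0$.

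The plane through $b_-$ and $b_+$ parallel to $v$ meets the unit sphere in a circle, whose tangent at $b_0$ has direction $v$. The first coordinate along the circle is therefore stationary at $b_0$. It has no strict maximum there, by the choice of $b_0$, so it is minimal there. Hence the circle lies in $\mathbb S_+$.

Parametrize the circle by its angle as $b(\phi)$, $-\pi\le\phi\le\pi$, with $b(\pm\alpha)=b_\pm$ and $0<\alpha<\pi$. Choose $0<\delta<\min(\alpha,\pi-\alpha)$ so small that, for all $x\in\mathcal X$, the index $x^\top b(\phi)$ lies above $J$ when $|\phi-\alpha|\le\delta$ and below $J$ when $|\phi+\alpha|\le\delta$. For $|\gamma-\alpha|<\delta$, choose a smooth positive probability density $w_\gamma$ that equals $c_\gamma|\cos\phi-\cos\gamma|$ outside these two arcs, for some $c_\gamma>0$.

*Step 2: the index has constant density on $J$.* This computation is a variant of Archimedes' hat-box theorem. Fix $x\in\mathcal X$ and write $x^\top b(\phi)=A+B\cos(\phi-\phi_0)$ with $B>0$. Each $z\in J$ is attained at exactly two angles $\phi_0\pm a$, where $0<a<\pi$.

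By the intermediate value theorem, one of these angles lies in each component of the circle with the two arcs removed. Thus $\cos\phi-\cos\gamma$ has opposite signs at the two angles. When $\phi$ has density $w_\gamma$, the density of $x^\top b(\phi)$ at $z$ is therefore
$$c_\gamma\,\frac{|\cos(\phi_0+a)-\cos(\phi_0-a)|}{B\sin a}=\frac{2c_\gamma|\sin\phi_0|}{B}.$$
This does not depend on $z\in J$. Consequently, every $g$ satisfying (10) also satisfies
$$\int_{-\pi}^{\pi}e^{g(x^\top b(\phi))}w_\gamma(\phi)\,d\phi=1,\qquad x\in\mathcal X.\tag{17}$$

*Step 3: the models.* Let $\phi(s)$ be the quantile function of $w_\alpha$, and set $\beta(s)=b(\phi(s))$. This curve is $C^\infty$.

For (a), draw $\gamma$ from two distinct values, independently of $x$, and put
$$\eta(s)=\log\frac{w_\gamma(\phi(s))}{w_\alpha(\phi(s))}.$$
By (17), the curve $g(x^\top\beta(s))+\eta(s)$ satisfies (1), so it is an LQD curve.

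For (b), let $\Phi$ be the standard normal distribution function, and put $g_\tau=g-\sigma^2/2+\sigma\Phi^{-1}(\tau)$. The curves $g_\tau(x^\top\beta(s))$ form a regular family. They satisfy (6) by (17) with $\gamma=\alpha$. Theorem 1 supplies the random densities, which obey both Model L and Model A with $H=e^g$.

Since $J\subset\mathcal Z$, every nonconstant $g$ satisfying (10) gives a covariate effect. ∎
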